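# Differentially Private Confidence Sets for Instrumental Variable Regression: The Price of Weak Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence sets for *instrumental variable regression* (IVaR) under $\rho$-zero-concentrated differential privacy. Consider $n$ samples, $p$ endogenous regressors and $O(p)$ instruments, and suppose that up to $k$ directions of the causal effect may be weakly identified. Measure the radius of a set by the largest violation of the moment equations that it allows. We prove that the minimax radius of an honest private confidence set is, up to logarithmic factors,

$$\min\Big\{1,\ \sqrt{\frac pn}+\frac{p\sqrt{k+1}}{n\sqrt\rho}\Big\}.$$

The factor $\sqrt{k+1}$ is not needed for private point estimation, for private testing, or for non-private confidence sets. The lower bound holds for volume as well as radius, and it holds even if only the instruments are protected. We also find the instrument strength at which the loss disappears. One polynomial-time algorithm attains these rates without knowing the number or the strength of the weak directions.

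## 1 Introduction

IVaR recovers a causal effect $\beta\in\mathbb R^p$ from confounded data by means of $q\ge p$ instruments. What can be learned depends on the first-stage matrix $\Theta\in\mathbb R^{q\times p}$, and often some directions of $\beta$ are barely identified. The standard remedy is to report all coefficients that a test of the moment equations does not reject (Anderson and Rubin, 1949). This set is valid at every instrument strength. It is long in the weak directions and thin in the strong ones.

Liang, Jin, Balasubramanian and Lai (2025) began the study of IVaR under differential privacy. After $T$ iterations, their noisy two-stage gradient descent has a privacy error of order $\sqrt{pq^3T}/(n\sqrt\rho)$ and a sampling error of order $\sqrt{pq/n}$, up to logarithms and constants depending on $\Theta$. They point out that an analyst may wish to publish only $\beta$ and not the much larger matrix $\Theta$, and they ask for lower bounds. Their distinction suggests a question:

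> *Can a private procedure publish a valid confidence set for $\beta$ without paying for the first stage?*

We show that it cannot when instruments are weak. A set that is long in $k$ directions and thin in the others discloses which directions are long. These are described by $k(p-k)$ parameters of $\Theta$, and their release must be paid for.

Our **contributions** are as follows.

- We prove a lower bound on the radius and the volume of every honest private confidence set (Theorem 3.2). The radius bound exceeds the private estimation rate by a factor of up to $\sqrt p$. It also applies to models in which $\beta$ can be estimated consistently.
- We give a polynomial-time algorithm, `DP-CS`, that is honest for every first stage and adapts to its strength (Theorem 3.1).
- For $q=O(p)$ we determine, up to logarithms, the minimax radius as a function of the number of weak directions, and as a function of the smallest singular value of $\Theta$ (Corollary 3.1).

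### 1.1 Related work

**Differential Privacy for Regression and Inference.** The closest work is Liang et al. (2025), which treats point estimation. The cost $p/(n\sqrt\rho)$ for ordinary regression is due to Cai, Wang and Zhang (2021). Private confidence intervals and regions were constructed by Sheffet (2017), Karwa and Vadhan (2018) and Pandey et al. (2026). Lower bounds for private subspace estimation appear in Dwork et al. (2014) and Cai, Xia and Zha (2024). There the subspace is the target, whereas our procedures only have to cover one vector. We know of no earlier lower bound for private confidence sets in IVaR.

**Weak Instruments.** Robust inference goes back to Anderson and Rubin (1949); see also Moreira (2003). Stock and Yogo (2005) measure strength by a smallest eigenvalue, as we do. Dufour (1997) showed that valid sets must be long in unidentified directions. We show that privacy also makes them thick in the well-identified directions. Unlike the obstructions to adaptive confidence sets (Li, 1989), ours remains when the parameter class is known.

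**Techniques.** Our information bound uses the score attack (Cai, Wang and Zhang, 2023) in its Fisher information form (Cai, Chakraborty and Vuursteen, 2024), together with a log-Sobolev argument as in Aras et al. (2019). Our geometric lemma adapts the double counting of Kővári, Sós and Turán (1954). The algorithm combines stochastic saddle-point iteration (Nemirovski et al., 2009), a separate release of the spectrum (Amin et al., 2019) and the noisy power method (Hardt and Price, 2014). As in Brown et al. (2024) and Liang et al. (2025), we analyze it by showing that clipping is inactive.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbb B(b,D)$ is a closed ball. Singular values $\sigma_1,\sigma_2,\dots$ are listed in decreasing order. $\mathrm{CLIP}_\gamma$ is projection onto the Frobenius ball of radius $\gamma$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We set $r/0=\infty$ for $r>0$. Throughout, $2\le p\le q\le n$, $0<\rho\le1$, and

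$$r_j:=\sqrt{\frac jn}+\frac{j}{n\sqrt\rho}.$$

## 2 Preliminaries

### 2.1 Privacy notions

Datasets are *neighbors* if one is obtained from the other by replacing a record $(z_i,x_i,y_i)$.

**Definition 2.1** (Bun and Steinke, 2016)**.** A mechanism is *$\rho$-zCDP* if, for every $\alpha>1$, its output laws on any two neighbors have Rényi divergence of order $\alpha$ at most $\rho\alpha$. It is *$\rho$-zCDP for the instruments* if this holds for neighbors that differ only in some $z_i$.

The second requirement is weaker, since it treats all regressors and outcomes as public. We define $(\varepsilon,\delta)$-DP for the instruments in the same way.

We use two facts from Bun and Steinke. Budgets add under adaptive composition. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.

### 2.2 IVaR Model and Assumptions

We observe $n$ independent copies of $(z,x,y)\in\mathbb R^q\times\mathbb R^p\times\mathbb R$, where

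$$y=\beta^\top x+\epsilon_1,\qquad x=\Theta^\top z+\epsilon_2 .$$

**Assumption 1.**

1. $\mathbb E[zz^\top]=I_q$, $\mathbb E[z\epsilon_1]=0$ and $\mathbb E[z\epsilon_2^\top]=0$.
2. $z$, $\epsilon_1$ and $\epsilon_2$ are centered and sub-Gaussian with parameter $3$.
3. $\|\Theta\|\le1$ and $\|\beta\|\le1$.

This is the setting of Liang et al., with the scale fixed and the relevance condition removed. A *model* is a law together with a coefficient $\beta$ satisfying Assumption 1.

For $0\le k\le p$ and $0\le s\le1/2$, let $\mathcal P(k,s)$ be the class of models in which at most $k$ singular values of $\Theta$ are below $1/2$ and none is below $s$. Thus $\mathcal P(p,0)$ contains every model.

**Definition 2.2.** A confidence set is a mechanism whose output is a compact set $\mathcal C\subset\mathbb R^p$. It is *honest* on a class if $\mathbb P(\beta\in\mathcal C)\ge0.9$ for every model in the class. Its *radius* is

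$$\operatorname{rad}(\mathcal C):=\sup_{b\in\mathcal C}\big\|\mathbb E[z(y-b^\top x)]\big\|=\sup_{b\in\mathcal C}\|\Theta(b-\beta)\| .$$

The minimax radius $R^*(k,s)$ is the infimum of those $r$ for which some $\rho$-zCDP set is honest on $\mathcal P(k,s)$ and has radius at most $r$ with probability at least $0.9$ throughout that class.

Write

$$u_i=(x_i^\top,y_i)^\top,\qquad H=\frac1n\sum_iz_ix_i^\top,\qquad g=\frac1n\sum_iz_iy_i .$$

Without privacy, the set $\{b:\|b\|\le1,\ \|Hb-g\|\le C\sqrt{q/n}\}$ is honest and has radius $O(\sqrt{q/n})$, whatever $\Theta$ is. We compare private sets with the tubes

$$\mathcal T(r,D):=\{b:\ \|\Theta(b-\beta)\|\le r,\ \|b-\beta\|\le D\}.$$

## 3 Algorithm and Theoretical Guarantees

Let $L=\lceil C_0\log n\rceil$ for a sufficiently large absolute constant $C_0$, and let $\bar r=L^2r_q$. For a matrix $W$ with $p+1$ rows, define the *noisy product*

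$$\mathsf{NP}_{\rho'}([H,g]W):=\frac1n\sum_{i=1}^n\mathrm{CLIP}_\gamma(z_iu_i^\top W)+\frac\gamma n\sqrt{\frac2{\rho'}}\;G,\qquad \gamma=L\sqrt q\,\|W\|_F,$$

where $G$ has fresh standard Gaussian entries. Noisy versions of $HW$ and $Hb-g$ are special cases. For $W$ with $q$ rows, $\mathsf{NP}_{\rho'}(H^\top W)$ is defined in the same way from the summands $x_iz_i^\top W$.

---

**Algorithm 1: `DP-CS`**

If $\bar r>1/16$, return $\mathbb B(0,1)$. Otherwise proceed as follows.

1. **Spectrum.** For $j\le p$, let $\tilde\sigma_j$ be the $j$th singular value of $\frac1n\sum_i\mathrm{CLIP}_{Lq}(z_ix_i^\top)$ plus independent $\mathcal N(0,8L^2q^2/(n^2\rho))$ noise. Set
$$\hat k=\#\{j:\tilde\sigma_j<3/8\},\qquad \hat D=\min\Big\{2,\frac{\bar r}{(\tilde\sigma_p-\bar r)_+}\Big\},\qquad \hat\psi=\frac{L^4q\sqrt{\hat k+1}}{n\sqrt\rho}.$$

2. **Center.** Set $b_0=0$, $v_0=0$ and $\eta=1/(nL^{3/2}r_q)$. For $0\le t<n$, compute
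$$v_{t+1}=\mathrm{CLIP}_1\big(v_t+\eta\,\mathsf{NP}_{\rho/(8n)}(Hb_t-g)\big),\qquad b_{t+1}=\mathrm{CLIP}_1\big(b_t-\eta\,\mathsf{NP}_{\rho/(8n)}(H^\top v_t)\big).$$
Let $\tilde\beta=\frac1n\sum_{t<n}b_t$. If $\hat\psi>1$, return $\mathbb B(\tilde\beta,\hat D)$.

3. **Weak subspace.** Let $\ell=L(\hat k+1)$ and draw a standard Gaussian $W_0\in\mathbb R^{p\times\ell}$. For $0\le t<L$, compute
$$Y_t=\mathsf{NP}_{\rho/(8L)}(HW_t),\qquad W_{t+1}=W_t-\tfrac14\mathsf{NP}_{\rho/(8L)}(H^\top Y_t).$$
Let the columns of $V$ be an orthonormal basis of the range of $W_L$.

4. **Shape.** Let $F=\mathsf{NP}_{\rho/4}(HV)$ and $\Lambda(h)=\|FV^\top h\|+2\|(I-VV^\top)h\|$. Return
$$\mathcal C=\big\{b:\ \|b-\tilde\beta\|\le\hat D,\ \ \Lambda(b-\tilde\beta)\le5\sqrt L\,\bar r+5\hat\psi\hat D\big\}.$$

---

**Proposition 3.1.** *The collection of all quantities computed by the noisy steps of Algorithm 1 is $\rho$-zCDP. In particular, so is its output.*

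The proof is in Appendix A.

**Theorem 3.1** (Upper bound)**.** *For all $k,s$ and every model in $\mathcal P(k,s)$, with probability at least $1-1/n$ the output of Algorithm 1 satisfies*

$$\beta\in\mathcal C\subseteq\mathcal T\big(C(r_q+D_+\psi_+)\log^6n,\ \ CD_+\log^2n\big),$$

*where $D_+=\min\{1,r_q/s\}$ and $\psi_+=\min\{1,q\sqrt k/(n\sqrt\rho)\}$.*

The proof is in Appendix B.

**Remark 3.1.** When $s$ is a constant, the whole set has Euclidean diameter $O(r_q\log^2n)$. Up to logarithms, this is smaller than the error bound of Liang et al. by a factor $\sqrt p$ in the sampling term and $\sqrt{pq}$ in the privacy term.

Our main result shows that the product term in Theorem 3.1 cannot be avoided.

**Theorem 3.2** (Lower bound)**.** *Let $\mathcal C$ be honest on $\mathcal P(k,s)$ and $\rho$-zCDP for the instruments.*

*(i) For some Gaussian model in $\mathcal P(k,s)$, we have $\operatorname{rad}(\mathcal C)>c\min\{1,r_p\}$ with probability at least $1/2$.*

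*(ii) Suppose $1\le k\le p/2$, and put*

$$D=\min\Big\{1,\frac{r_k}s\Big\},\qquad \psi=\min\Big\{1,\frac{p\sqrt k}{n\sqrt\rho}\Big\}.$$

*For some Gaussian model in $\mathcal P(k,s)$, with probability at least $1/2$,*

$$\operatorname{vol}\big(\mathcal C\cap\mathbb B(\beta,D)\big)>\operatorname{vol}\mathcal T(cD\psi,D),\qquad\text{and hence}\qquad \operatorname{rad}(\mathcal C)>cD\psi .$$

*Both parts also hold, with $\rho=\varepsilon^2$, under $(\varepsilon,\delta)$-DP for the instruments when $\varepsilon\le1$ and $\delta\le(\varepsilon/p)^4$.*

The proof is in Appendix C. Part (i) is the familiar regression bound, and part (ii) is the new statement.

**Remark 3.2.** The quantity $D$ is the unavoidable length of the set in the weak directions. The quantity $\psi$ is the angle to which those directions can be located privately. A set of length $D$ that must allow for a tilt of $\psi$ has thickness $D\psi$. The volume bound shows that the loss is not caused by a few stray points.

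**Corollary 3.1.** *Let $q=O(p)$. Up to a factor $O(\log^6n)$, for all $0\le k\le p$ and $0\le s\le1/2$,*

$$R^*(k,0)\asymp\min\Big\{1,\ \sqrt{\frac pn}+\frac{p\sqrt{k+1}}{n\sqrt\rho}\Big\},$$

$$R^*(p,s)\asymp\min\Big\{1,\ r_p+\min\Big\{1,\frac{r_p}s\Big\}\min\Big\{1,\frac{p^{3/2}}{n\sqrt\rho}\Big\}\Big\}.$$

*Proof.* The upper bounds follow from Theorem 3.1 and the trivial set $\mathbb B(0,1)$. The classes increase with $k$. The lower bounds therefore follow from Theorem 3.2, applied with $\min\{k,\lfloor p/2\rfloor\}$ weak directions in the first case and $\lfloor p/2\rfloor$ in the second. ∎

**Remark 3.3** (A second threshold of instrument strength)**.** Let $q=O(p)$ and $n\sqrt\rho\ge p^{3/2}$, and ignore logarithms. Private estimation of $\beta$ is consistent once $s\gg r_p$. In that range,

$$R^*(p,s)\asymp r_p\Big(1+\frac{p^{3/2}}{sn\sqrt\rho}\Big).$$

Confidence sets therefore match point estimates exactly when $s\gtrsim p^{3/2}/(n\sqrt\rho)$. This threshold can exceed $r_p$ by a factor of order $\sqrt p$.

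**Remark 3.4** (Tasks that do not pay the price)**.** The following statements hold for every $\Theta$, by the estimates in Appendix B. We assume $\bar r\le1/16$, since otherwise the rates are trivial.

- *Estimation.* The center satisfies $\|\Theta(\tilde\beta-\beta)\|\le3\bar r$.
- *Testing.* For a given $b\in\mathbb B(0,1)$, reject $\beta=b$ when $\|\mathsf{NP}_\rho(Hb-g)\|>\bar r$. This test is valid and detects every alternative with $\|\Theta(b-\beta)\|>4\bar r$.
- *Public first stage.* If only the outcomes are protected, one may publish $\{b\in\mathbb B(0,1):\|H(b-\tilde\beta)\|\le\bar r\}$. This set is honest and has radius at most $4\bar r$.

Thus every single coefficient can be tested privately at the estimation rate, but the tests cannot be inverted privately at that rate. The obstacle is the protection of the first stage.

## 4 An Example

Take $q=p$, $n=p^2$ and $\rho=1/p$, so that $r_p=2p^{-1/2}$. The table gives minimax rates in the norm $\|\Theta\,\cdot\|$, up to logarithms.

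| Task | First stage | Rate |
|---|---|---|
| Non-private confidence set | arbitrary | $p^{-1/2}$ |
| Private point estimate | arbitrary | $p^{-1/2}$ |
| Private confidence set | at most $k$ weak directions | $\sqrt{(k+1)/p}$ |
| Private confidence set | $\sigma_p(\Theta)\ge s\ge p^{-1/2}$ | $p^{-1/2}/s$ |
| Private confidence set | arbitrary | $1$ |

Here privacy costs at most logarithmic factors for point estimation. Yet the worst-case radius of every honest private set is within a constant factor of the radius of the whole parameter space. A gap also occurs at a constant budget: for $\rho=1$ and $n=p^{3/2}$, the two rates are $p^{-1/4}$ and $1$.

## 5 Conclusion

With weak instruments, a confidence set for $\beta$ necessarily releases part of the first stage. For $q=O(p)$ we have determined the resulting cost up to logarithms, both in the number of weak directions and in the minimum strength. Our bounds do not in general match when $q\gg p$, or when $k\ll p$ and $s\gg r_k$ hold together. Those cases remain open. We have not optimized the constants or logarithmic factors in the algorithm.

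## A Proof of Proposition 3.1

The clipped average in a noisy product has sensitivity $2\gamma/n$, so $\mathsf{NP}_{\rho'}$ is $\rho'$-zCDP. Steps 2, 3 and 4 therefore use a budget of $\rho/4$ each.

By Mirsky's inequality, the vector of singular values is $1$-Lipschitz in the Frobenius norm. In Step 1 it thus has sensitivity $2Lq/n$, and that step also uses $\rho/4$. Composition gives the claim. ∎

## B Proof of Theorem 3.1

If $\bar r>1/16$, the unit ball satisfies the conclusion. Assume from now on that $\bar r\le1/16$.

Call an event *likely* if it fails with probability at most $(nL)^Ce^{-cL}$. The constants in such estimates do not depend on $C_0$. For large $C_0$, all the likely events below hold together with probability at least $1-1/n$.

For unit vectors $a,a'$, the variables $(a^\top z)(a'^\top x)$ and $(a^\top z)\epsilon_1$ have bounded sub-exponential norm. Bernstein's inequality and a net argument show that it is likely that

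$$\|H-\Theta\|\le L\sqrt{q/n},\qquad \|H\beta-g\|\le L\sqrt{q/n}.\tag{1}$$

In particular, $\|H\|\le2$. By Lemmas D.1 and D.2 and a Gaussian tail bound, it is also likely that

$$\max_j|\tilde\sigma_j-\sigma_j(H)|\le\bar r,\qquad \|H(\tilde\beta-\beta)\|\le\bar r.\tag{2}$$

**The spectrum.** If $\sigma_j(\Theta)\ge1/2$, then $\tilde\sigma_j\ge3/8$. Hence $\hat k\le k$. If $\sigma_j(H)<1/4$, then $\tilde\sigma_j<3/8$. Hence $H$ has at most $\hat k$ singular values below $1/4$.

By (2), $\|\tilde\beta-\beta\|\le\hat D$. Moreover $\tilde\sigma_p-\bar r\ge s-3\bar r$. Treating $s\ge6\bar r$ and $s<6\bar r$ separately gives $\hat D\le12\min\{1,\bar r/s\}$. Since $\sqrt{\hat k+1}\le\sqrt k+1$, we obtain

$$\hat D\le12L^2D_+,\qquad \hat D\min\{1,\hat\psi\}\le12L^6(D_+\psi_++r_q).\tag{3}$$

**The case $\hat\psi>1$.** The returned ball contains $\beta$. Each of its points satisfies $\|\Theta(b-\beta)\|\le\|b-\beta\|\le2\hat D$, and (3) gives the conclusion.

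**The case $\hat\psi\le1$.** Decompose $h=VV^\top h+(I-VV^\top)h$. Lemma D.3 and $\|H\|\le2$ give, for all $h$,

$$\|Hh\|\le\Lambda(h)+\hat\psi\|h\|,\qquad \Lambda(h)\le5\sqrt L\,\|Hh\|+5\hat\psi\|h\|.$$

The second inequality at $h=\beta-\tilde\beta$ shows that $\beta\in\mathcal C$. Any $b\in\mathcal C$ has $\|b-\beta\|\le2\hat D\le4$. The first inequality then gives

$$\|\Theta(b-\beta)\|\le\|H(b-\tilde\beta)\|+\|H(\tilde\beta-\beta)\|+4\|H-\Theta\|\le10\sqrt L\,\bar r+6\hat\psi\hat D .$$

Together with (3), this proves the theorem. ∎

## C Proof of Theorem 3.2

We first describe the idea for part (ii). The coefficient lies on an unknown $k$-dimensional plane, the graph of a matrix $A$, at an unknown position $w$. The mechanism may know $w$ far more accurately than it can disclose, so its output need not cover most of the plane. The argument has three parts.

1. The output carries only $O(k)$ nats about $w$, so it must cover a fraction $e^{-O(k)}$ of the true plane.
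2. A set of small volume can do this for only an exponentially small fraction of all planes, with exponent a large multiple of $pk$.
3. The output carries only $O(pk)$ nats about $A$, which is too little to single out so few planes.

**A Gaussian family.** Given $\Theta$ and $\beta$ of norm at most one, put $B=[\Theta,\Theta\beta]$, so that $\|B\|\le\sqrt2$. Let $P_B$ be the law

$$u=(x^\top,y)^\top\sim\mathcal N(0,4I_{p+1}),\qquad z\mid u\sim\mathcal N\big(Bu/4,\ I_q-BB^\top/4\big).\tag{4}$$

Then $\mathbb E[zz^\top]=I_q$ and $\mathbb E[zu^\top]=B$. Hence $\epsilon_1=y-\beta^\top x$ and $\epsilon_2=x-\Theta^\top z$ are uncorrelated with $z$. They are Gaussian, with $\operatorname{Var}(\epsilon_1)\le8$ and $\operatorname{Cov}(\epsilon_2)\preceq4I$. So Assumption 1 holds.

We will use two elementary bounds:

$$r_j^2\min\{nj,n^2\rho\}\le4j^2,\qquad \operatorname{vol}\{v\in\mathbb R^j:\|v\|\le t\}\le(2\pi e\,t^2/j)^{j/2}.\tag{5}$$

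**Proof of (i).** Take $\Theta=[I_p,0]^\top$ and $a=\min\{1,r_p\}/(2\sqrt p)$. Draw $\beta$ from $\mathcal N(0,a^2I_p)$ conditioned on $\|\beta\|\le1$, an event of probability at least $1/2$. Lemma D.4 and (5) give $I(\beta;\mathcal C)\le Cp$.

Let $E$ be the event that $\beta\in\mathcal C$ and $\operatorname{rad}(\mathcal C)\le c\min\{1,r_p\}$. For a fixed set $\mathcal C$, this event confines $\beta$ to a ball of that radius. By (5), the ball has prior probability at most $2(4ec^2)^{p/2}$. Lemma D.6 gives $\mathbb P(E)\le0.4$ for small $c$.

By honesty, the radius exceeds $c\min\{1,r_p\}$ with probability at least $1/2$ under the prior. The same is then true for some fixed model.

**Proof of (ii).** Let $d=p-k$, so that $k\le d$ and $p\le2d$. For $A\in\mathbb R^{d\times k}$ with $\|A\|\le1/3$ and $w\in\mathbb R^k$ with $\|w\|\le D/4$, set

$$\Theta=\frac34\begin{pmatrix}I_d&-A\\0&2sI_k\\0&0\end{pmatrix},\qquad \beta=\begin{pmatrix}Aw\\w\end{pmatrix},\qquad\text{so that}\qquad \Theta\beta=\begin{pmatrix}0\\ \tfrac32sw\\0\end{pmatrix}.$$

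We have $\|\Theta\|\le1$ and $\|\beta\|\le D/2$. The first block row shows that $\sigma_d(\Theta)\ge3/4$. If $s>0$, the inverse of the upper $p\times p$ block has norm at most $\frac43\cdot\frac1{2s}\cdot\frac43<\frac1s$. Hence the model belongs to $\mathcal P(k,s)$.

*Step 1: the prior.* Put

$$a_1=\frac{\psi}{12\sqrt d},\qquad a_2=\frac{D}{8\sqrt k}.$$

Draw $A$ with independent $\mathcal N(0,a_1^2)$ entries, conditioned on $\|A\|\le1/3$. Independently draw $w\sim\mathcal N(0,a_2^2I_k)$, conditioned on $\|w\|\le D/4$. Before conditioning, $\mathbb E\|A\|\le2a_1\sqrt d\le1/6$ and $\mathbb E\|w\|\le D/8$. By Markov's inequality, each conditioning multiplies probabilities by at most $2$.

*Step 2: information.* The matrix $B$ is affine in $A$ and in $w$, with Frobenius Lipschitz constants $3/4$ and $3s/2$. Lemma D.4, the independence of $A$ and $w$, and (5) give

$$I(A;\mathcal C)\le I(A;\mathcal C\mid w)\le Ca_1^2n^2\rho\le Cdk,\tag{6}$$

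$$I\big(w;(A,\mathcal C)\big)=I(w;\mathcal C\mid A)\le Ca_2^2s^2\min\{nk,n^2\rho\}\le Ck.\tag{7}$$

*Step 3: two applications of Fano's inequality.* Fix a large absolute constant $K$. Take $\phi$ and $c_K$ from Lemma D.5, and set

$$\mathcal S=\mathcal C\cap\mathbb B(0,D/2),\qquad v_*=(c_Ka_1a_2\sqrt k)^d\,a_2^k .$$

If $\beta\in\mathcal C$ and $\operatorname{vol}\mathcal S\le v_*$, then one of the following events occurs:

$$E_1=\{\operatorname{vol}\mathcal S\le v_*,\ \phi_{\mathcal S}(A)\ge e^{-Kk}\},\qquad E_2=\{(Aw,w)\in\mathcal S,\ \phi_{\mathcal S}(A)<e^{-Kk}\}.$$

If $A$ were independent of $\mathcal C$, Lemma D.5 would bound the probability of $E_1$ by $2e^{-Kdk}$. If $w$ were independent of $(A,\mathcal C)$, the definition of $\phi$ would bound the probability of $E_2$ by $2e^{-Kk}$.

By (6), (7) and Lemma D.6, each event has actual probability at most $C/(K-1)$. This is at most $0.2$ for large $K$. Honesty now gives $\mathbb P(\operatorname{vol}\mathcal S>v_*)\ge1/2$ under the prior, and hence for some fixed $(A,w)$.

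*Step 4: comparison with the tube.* Since $\|\beta\|\le D/2$, we have $\mathcal S\subseteq\mathcal C\cap\mathbb B(\beta,D)$. Every $(b',b'')\in\mathcal T(cD\psi,D)$ satisfies $\|b'-Ab''\|\le\frac43cD\psi$ and $\|b''-w\|\le D$. By (5),

$$\operatorname{vol}\mathcal T(cD\psi,D)\le(2\pi e)^{p/2}\,(128c\,a_1a_2\sqrt k)^d\,(8a_2)^k .$$

Because $k\le d$ and $p\le2d$, this is at most $v_*$ for a small absolute constant $c$. This proves the volume bound. It follows that $\mathcal C\cap\mathbb B(\beta,D)$ is not contained in the tube, which is the radius bound. ∎

## D Supporting Lemmas

Lemmas D.1–D.3 concern Algorithm 1 under Assumption 1, with $\bar r\le1/16$.

**Lemma D.1** (No clipping)**.** *It is likely that no summand is clipped in Step 1 or in any noisy product.*

**Lemma D.2** (Center)**.** *It is likely that $\|H(\tilde\beta-\beta)\|\le\bar r$.*

**Lemma D.3** (Weak subspace)**.** *It is likely that, if Step 3 is reached, then $\|F-HV\|\le\hat\psi$ and*

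$$\|(I-VV^\top)h\|\le\sqrt L\,\|Hh\|+\hat\psi\|h\|\qquad\text{for all }h\in\mathbb R^p .$$

**Lemma D.4** (Information)**.** *Let $\vartheta\mapsto B(\vartheta)$ be an affine map on $\mathbb R^m$, with $m\le p^2$, that is $\lambda$-Lipschitz in the Frobenius norm. Draw $\vartheta$ from $\mathcal N(0,a^2I_m)$ conditioned on a convex body on which $\|B(\vartheta)\|\le\sqrt2$. Then draw $n$ records from $P_{B(\vartheta)}$. If $M$ is the output of a mechanism satisfying either privacy condition of Theorem 3.2, then*

$$I(\vartheta;M)\le Ca^2\lambda^2\min\{nm,n^2\rho\}.$$

**Lemma D.5** (Small sets cover few planes)**.** *Let $1\le k\le d$, $K\ge1$ and $c_K=e^{-5K-4}$. For a Borel set $\mathcal S\subseteq\mathbb R^d\times\mathbb R^k$, define*

$$\phi_{\mathcal S}(A)=\mathbb P_{w\sim\mathcal N(0,a_2^2I_k)}\big((Aw,w)\in\mathcal S\big).$$

*If $\operatorname{vol}\mathcal S\le(c_Ka_1a_2\sqrt k)^da_2^k$ and $A\in\mathbb R^{d\times k}$ has independent $\mathcal N(0,a_1^2)$ entries, then*

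$$\mathbb P\big(\phi_{\mathcal S}(A)\ge e^{-Kk}\big)\le e^{-Kdk}.$$

**Lemma D.6** (Fano's inequality)**.** *If an event has probability at most $e^{-t}<1$ under the product of the laws of $X$ and $Y$, then its probability under their joint law is at most $(I(X;Y)+\log2)/t$.*

## E Proof of Supporting Lemmas

### E.1 Proof of Lemma D.1

The vectors $z_i$, $x_i$ and $u_i$ are sub-Gaussian with a bounded parameter. For such a vector $\xi$ and a fixed matrix $W$, the triangle inequality bounds the sub-exponential norm of $\|W^\top\xi\|^2$ by $C\|W\|_F^2$. Thus

$$\mathbb P\big(\|W^\top\xi\|>\sqrt L\,\|W\|_F\big)\le2e^{-cL}.$$

Taking $W=I$ gives $\|z_i\|,\|x_i\|\le\sqrt{Lq}$, which handles Step 1. It also follows that a noisy product whose argument $W$ is independent of record $i$ clips that record with probability at most $4e^{-cL}$.

Let $E_i$ be the event that some argument $W$ in the transcript would clip record $i$. If the transcript is generated with record $i$ replaced by an independent copy, then $E_i$ has probability $\pi_i\le C(n+L)e^{-cL}$.

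By Proposition 3.1, the true transcript is within Rényi divergence $2\rho$ of order two of this one, conditionally on all the records. The Cauchy–Schwarz inequality gives $\mathbb P(E_i)\le e^\rho\sqrt{\pi_i}$. A union bound over $i$ completes the proof. ∎

### E.2 Proof of Lemma D.2

Without clipping, the two noisy products are $Hb_t-g+\xi_t$ and $H^\top v_t+\zeta_t$. Given the past, the noise coordinates are centered Gaussians with standard deviation at most $\sigma=CL\sqrt{q/(n\rho)}$.

By (1) and Gaussian tail bounds, it is likely that all these products have norm at most

$$C(1+\sigma\sqrt{qL})\le C\sqrt n\,L^{3/2}r_q .$$

Projected online gradient descent on the unit ball, started at zero with step $\eta$ and gradients of norm at most $G_0$, has average regret at most $1/(2\eta n)+\eta G_0^2/2$. Hence, for all $\|v\|\le1$,

$$\frac1n\sum_t\langle v-v_t,\,Hb_t-g+\xi_t\rangle+\frac1n\sum_t\langle b_t-\beta,\,H^\top v_t+\zeta_t\rangle\le CL^{3/2}r_q .$$

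The terms $\langle v_t,Hb_t\rangle$ cancel. Maximizing over $v$ gives

$$\|H\tilde\beta-g\|\le\|H\beta-g\|+CL^{3/2}r_q+\Big\|\frac1n\sum_t\xi_t\Big\|+\Big|\frac1n\sum_t\big(\langle v_t,\xi_t\rangle-\langle b_t-\beta,\zeta_t\rangle\big)\Big|.$$

The last two sums have sub-Gaussian martingale increments. It is therefore likely that both terms are at most $C\sigma\sqrt{qL/n}\le CL^{3/2}r_q$. With (1), we get $\|H(\tilde\beta-\beta)\|\le CL^{3/2}r_q$, which is at most $\bar r$ for large $C_0$. ∎

### E.3 Proof of Lemma D.3

Condition on the data and on Steps 1 and 2, and assume (1) and (2). Let $\Pi$ project onto the right singular vectors of $H$ with singular value below $1/4$. Its rank is at most $\hat k$.

Put $Q=I-H^\top H/4$. Then $Q$ commutes with $\Pi$, and

$$0\preceq Q\preceq I,\qquad \|Q(I-\Pi)\|\le63/64 .$$

We use the following fact (Vershynin, 2012, Corollary 5.35). For $m_1\ge m_2$, the singular values of a standard Gaussian $m_1\times m_2$ matrix lie within $\sqrt{m_2}+t$ of $\sqrt{m_1}$, except with probability $2e^{-t^2/2}$.

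Since $L(\hat k+1)=\ell\le2Lq$, the following are likely:

- Every standard Gaussian matrix drawn in Steps 3 and 4 has norm at most $C\sqrt{Lq}$.
- After multiplication by $\Pi$ or $\Pi H^\top$, as its dimensions require, it has norm at most $C\sqrt\ell$.
- $\Pi W_0$ maps onto the range of $\Pi$, with nonzero singular values at least $\sqrt\ell/2$.

In Step 3, a product with argument $W$ has noise of standard deviation $\nu\|W\|_F\le\nu\sqrt\ell\,\|W\|$, where $\nu=4L^{3/2}\sqrt q/(n\sqrt\rho)$. Put $\mu=\nu\sqrt{\ell Lq}$. Then

$$L\mu=4\hat\psi/\sqrt L\le4/\sqrt L,$$

which is small for large $C_0$. Without clipping, we obtain $\|Y_t\|\le3\|W_t\|$ and $W_{t+1}=QW_t+E_t$, where

$$\|E_t\|\le C\mu\|W_t\|,\qquad \|\Pi E_t\|\le C\mu\sqrt{\ell/(Lq)}\;\|W_t\| .$$

The first bound gives $\|W_t\|\le(1+C\mu)^L\|W_0\|\le C\sqrt{Lq}$. The second then gives

$$\|\Pi W_t-Q^t\Pi W_0\|\le CL\mu\sqrt\ell,\qquad \|\Pi W_t\|\le C\sqrt\ell .$$

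The remaining part $\omega_t=\|(I-\Pi)W_t\|$ therefore satisfies

$$\omega_{t+1}\le\tfrac{63}{64}\omega_t+C\mu(\omega_t+\sqrt\ell)\le\tfrac{127}{128}\omega_t+C\mu\sqrt\ell .$$

We have $(127/128)^L\le1/n$ and $\mu\sqrt\ell\ge\sqrt{Lq}/n$, so $\omega_L\le C\mu\sqrt\ell$. Altogether,

$$\|W_L-Q^L\Pi W_0\|\le CL\mu\sqrt\ell .$$

Given $h$, choose $\xi\in\mathbb R^\ell$ with $\Pi W_0\xi=\Pi h$ and $\|\xi\|\le2\|h\|/\sqrt\ell$. Then

$$\|(I-VV^\top)h\|\le\|h-W_L\xi\|\le\|(I-\Pi)h\|+\|(I-Q^L)\Pi h\|+CL\mu\|h\| .$$

The first term on the right is at most $4\|Hh\|$. The second is at most $\frac12\sqrt L\,\|Hh\|$, because for $0\le\sigma\le2$,

$$1-(1-\sigma^2/4)^L\le\min\{1,L\sigma^2/4\}\le\tfrac12\sqrt L\,\sigma .$$

For large $C_0$ we have $4\le\frac12\sqrt L$ and $CL\mu\le\hat\psi$. This proves the displayed claim of the lemma. Finally, $\|V\|_F\le\sqrt\ell$ gives $\|F-HV\|\le C\mu\le\hat\psi$. ∎

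### E.4 Proof of Lemma D.4

Let $U$ be the matrix with rows $u_i^\top$. Its law does not depend on $\vartheta$. Let $S_i$ be the score in $\vartheta$ of the law of $z_i$ given $u_i$, and put

$$\Gamma_i=\mathbb E_\vartheta[S_iS_i^\top\mid U],\qquad \Gamma=\sum_i\Gamma_i,\qquad \bar S=\mathbb E_\vartheta\Big[\sum_iS_i\Bigm|M,U\Big],\qquad J=\mathbb E_\vartheta\|\bar S\|^2 .$$

**Reduction to Fisher information.** Take as reference the law under which the $z_i$ are $\mathcal N(0,2I)$ and independent of $U$. For fixed $U$, the likelihood ratio of the data and its derivatives in $\vartheta$ are bounded in $(z_i)$, locally uniformly in $\vartheta$. Its conditional expectation given $(M,U)$ is therefore a positive density for $(M,U)$. This density is smooth in $\vartheta$, with score $\bar S$.

The prior $\pi$ is a Gaussian restricted to a convex set. For every smooth positive density $f$ with respect to $\pi$, it satisfies the log-Sobolev inequality (Bobkov and Ledoux, 2000)

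$$\int f\log f\,d\pi\le\frac{a^2}2\int\|\nabla\log f\|^2f\,d\pi .$$

Applying this to the posterior given $(M,U)$ and averaging yields

$$I(\vartheta;M)\le I\big(\vartheta;(M,U)\big)\le\tfrac12a^2\sup_\vartheta J .$$

**The bound without privacy.** Consider a direction $\Delta$ in $B$. The covariance $\Omega=I-BB^\top/4$ in (4) satisfies $\Omega\succeq I/2$, and its derivative satisfies $\|\dot\Omega\|_F^2\le\|\Delta\|_F^2/2$. The conditional Fisher information of record $i$ in this direction is thus

$$\tfrac1{16}(\Delta u_i)^\top\Omega^{-1}\Delta u_i+\tfrac12\operatorname{tr}\big[(\Omega^{-1}\dot\Omega)^2\big]\le\tfrac18\|\Delta u_i\|^2+\|\Delta\|_F^2 .$$

It follows that $J\le\mathbb E\operatorname{tr}\Gamma\le C\lambda^2nm$. Since $n\ge p$, it also follows that

$$\mathbb E\|\Gamma\|\le\lambda^2\big(\tfrac18\mathbb E\|U\|^2+n\big)\le C\lambda^2n .$$

**The bound under zCDP.** Condition on $U$. Let $f_i$ be the density of the joint law of $(z_i,M)$ with respect to the product of its marginals. Write $\mathbb E_\otimes$ for expectation under that product.

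Privacy and the joint convexity of the $\chi^2$-divergence give $\mathbb E_\otimes(f_i-1)^2\le e^{2\rho}-1\le7\rho$. Under the product law, $\langle\bar S,S_i\rangle$ has mean zero and second moment $\mathbb E[\bar S^\top\Gamma_i\bar S\mid U]$. Hence

$$\mathbb E[\|\bar S\|^2\mid U]=\sum_i\mathbb E_\otimes\big[\langle\bar S,S_i\rangle(f_i-1)\big]\le\sqrt{7\rho}\sum_i\sqrt{\mathbb E[\bar S^\top\Gamma_i\bar S\mid U]}\le\sqrt{7\rho n\|\Gamma\|\,\mathbb E[\|\bar S\|^2\mid U]}.$$

Therefore $J\le7\rho n\,\mathbb E\|\Gamma\|\le C\lambda^2n^2\rho$.

**The bound under $(\varepsilon,\delta)$-DP.** Given $U$, let $P_i$ and $Q_i$ be the joint and product laws above. Privacy gives $P_i(E)\le e^\varepsilon Q_i(E)+\delta$ for every event $E$, and the same with the laws exchanged.

Truncate the density of the absolutely continuous part of $P_i$ to $[e^{-\varepsilon},e^\varepsilon]$. This gives a decomposition

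$$P_i-Q_i=h_iQ_i+R_i,$$

where $|h_i|\le2\varepsilon$ and the signed measure $R_i$ satisfies $|R_i|\le P_i+Q_i$, with $|R_i|$ of total mass at most $2\delta$.

As in the zCDP case, the terms $h_iQ_i$ contribute at most $C\varepsilon n\lambda\sqrt J$ to $J$. By Cauchy–Schwarz, each $R_i$ contributes at most

$$2\sqrt\delta\,\big(\mathbb E\|\bar S\|^4\,\mathbb E\|S_i\|^4\big)^{1/4}\le C\sqrt{\delta n}\,\lambda^2m .$$

Here we used Jensen's inequality for $\bar S$, and the equivalence of second and fourth moments for quadratic polynomials in Gaussian variables.

Since $m\sqrt\delta\le\varepsilon^2$, we obtain $J\le C\varepsilon n\lambda\sqrt J+Cn^{3/2}\lambda^2\varepsilon^2$. Thus $J\le C\lambda^2n^2\varepsilon^2$. ∎

### E.5 Proof of Lemma D.5

By rescaling the two blocks of coordinates, we may assume $a_1=a_2=1$. Put $j=\lceil k/2\rceil$ and $t=\sqrt j\,e^{-2K-2}$.

A subspace of $\mathbb R^k$ of dimension less than $j$ has codimension at least $j$. By (5), its $t$-neighborhood has standard Gaussian measure at most

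$$(et^2/j)^{j/2}\le\tfrac12e^{-Kk}.$$

Let $w_1,\dots,w_j$ be independent standard Gaussian vectors in $\mathbb R^k$, independent of $A$. Call them *spread* if each $w_i$ is at distance more than $t$ from the span of its predecessors. Let $Z$ be the probability that they are spread and that $(Aw_i,w_i)\in\mathcal S$ for all $i$. We estimate $Z$ in two ways.

First fix $A$ with $\phi_{\mathcal S}(A)\ge e^{-Kk}$. Given its predecessors, each $w_i$ meets both of its requirements with probability at least $\frac12e^{-Kk}$. Hence

$$Z\ge\mathbb P\big(\phi_{\mathcal S}(A)\ge e^{-Kk}\big)\,\big(\tfrac12e^{-Kk}\big)^j .$$

Next fix spread vectors $w_1,\dots,w_j$. Given $Aw_1,\dots,Aw_{i-1}$, the vector $Aw_i$ is Gaussian with covariance at least $t^2I_d$, so its density is at most $t^{-d}$. All $j$ points therefore lie in $\mathcal S$ with probability at most

$$\prod_{i=1}^j t^{-d}\operatorname{vol}_d\{b':(b',w_i)\in\mathcal S\}.$$

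The $w_i$ are independent with densities at most one. Integrating over them gives $Z\le(t^{-d}\operatorname{vol}\mathcal S)^j$.

Combining the two estimates, and using $k\le d$ and $j\ge k/2$, we conclude that

$$\mathbb P\big(\phi_{\mathcal S}(A)\ge e^{-Kk}\big)\le\big(2e^{Kk}t^{-d}\operatorname{vol}\mathcal S\big)^j\le\big(\sqrt2\,e^{3K+3}c_K\big)^{dj}\le e^{-Kdk}.\qquad∎$$

### E.6 Proof of Lemma D.6

Let $\pi_1$ and $\pi_0$ be the probabilities of the event under the joint law and the product law. The data processing inequality, applied to the indicator of the event, gives

$$I(X;Y)\ge\pi_1\log(1/\pi_0)-\log2\ge\pi_1t-\log2.\qquad∎$$
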